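\documentclass[aps,prx,twocolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ket}[1]{\vert{#1}\rangle}
\newcommand{\bra}[1]{\langle{#1}\vert}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\mathcal E}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Two exchange laws between data and shots in learning two-copy quantum classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Learning from unknown quantum states consumes two resources: the number $N$ of labelled examples and the number $S$ of copies of each. We study the smallest worst-case excess error with which one can learn the best measurement on two copies of a $D$-dimensional state, the model used to classify entanglement from data. The data distribution is arbitrary, and training may use any collective measurement, with no limit on computation. For $N\le D^3$ and every $S\ge2$, we show that the optimal error is $\min\{1,\sqrt{D^2/N+D^3/(NS)}\}$, up to a factor $\mathcal O(\log D)$. For $NS^2\ge D^5$ it is $\min\{1,D(1+D/S)/\sqrt N\}$, up to constants. Hence, when $S\le D$, the relevant resource is $NS$ in the first regime and $NS^2$ in the second. For $S=2$ we determine the error for all $N$ and find an intermediate $N^{-1/4}$ decay. In the remaining window, $S\ge3$ and $D^3<N<D^5/S^2$, our bounds differ by at most a factor $\mathcal O((D/S)^{1/8}\log D)$.
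\end{abstract}

\maketitle

{\it Introduction}:--
When the training states are known classically, the generalization error of a quantum classifier follows from standard learning theory \cite{cheng,pirandola}. When they are available only as physical systems, the error also depends on how many copies the learner can consume \cite{statistical}. Banchi, Pereira and Zamboni \cite{source} asked for the ultimate dependence of the error on the number $N$ of examples and the number $S$ of copies per example, and whether more data can make up for fewer shots. They studied classifiers acting on two copies of a state, and showed that shot noise can dominate the error of kernel methods that learn to separate product states from maximally entangled ones. Their analysis concerns particular estimators and one data distribution.

Other work gives partial answers. Ref.~\cite{catak} optimizes the split between $N$ and $S$ when the shots are used to evaluate a classifier, and leaves open the effect of the shots used in training. Refs.~\cite{fanizza,das} treat learning with one copy per example. Two recent general tools give upper bounds for the two-copy model. The first is a mean-square error bound for the pretty good measurement \cite{mlw,grewal}, which yields an error $\mathcal O(D(1+D/S)/\sqrt N)$ in dimension $D$. The second is the optimal selection of one observable from a finite list by Chen, O'Donnell, Pelecanos and Wright \cite[App.~A]{copw}. Applied to a net of classifiers, it yields an error $\mathcal O((D^3/n)^{1/4})$ from $n$ pairs of copies.

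Here we prove matching upper and lower bounds for the two-copy model, over all learners and all data distributions, in two regimes. The first, $N\le D^3$, contains the onset of learning. There the optimal error can be polynomially smaller than both rates above, and we reach it, up to a logarithm, by showing that a suitable measurement disturbs each training copy very little. The second regime is that of large data sets, where the exchange rate between data and shots is different.

{\it Problem definition}:--
Let $P$ be a distribution of pairs $(\rho,y)$, where $\rho$ is a state on $\mathbb C^D$, $D\ge2$, and $y=\pm1$. A two-copy classifier is a Hermitian operator $A$ on $\mathbb C^D\otimes\mathbb C^D$ with operator norm $\|A\|\le1$. It labels a new state by measuring $\{(\openone\pm A)/2\}$ once on $\rho\otimes\rho$. Its error probability is
\begin{equation}
{\rm err}_P(A)=\frac{1-\Tr[A\Delta_P]}2,\quad \Delta_P=\E_P[y\,\rho\otimes\rho].
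\end{equation}
The minimum, $(1-\|\Delta_P\|_1)/2$, is reached by the Helstrom observable $\sign\Delta_P$.

The learner receives $N$ independent examples from $P$. Each consists of the label $y_i$ and of $S\ge2$ copies of $\rho_i$, which we also call shots. The learner applies any joint measurement to the $NS$ copies and outputs the classical description of a classifier $\hat A$. The ultimate performance is the minimax excess error
\begin{equation}
\Err(N,S)=\inf_{\text{learners}}\;\sup_P\;\frac{\|\Delta_P\|_1-\E\Tr[\hat A\Delta_P]}2 .
\end{equation}
Our upper bounds allow mixed states, while our lower bounds use only pure states, so all results hold in both settings. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

{\it The exchange laws}:--
Our main result is the following.

\begin{thm}\label{thm:main}
Let $D\ge2$, $S\ge2$ and $N\ge1$.

\noindent(i) If $N\le D^3$, then $\Err_0\lesssim\Err(N,S)\lesssim\Err_0\ln D$, where
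\begin{equation}
\Err_0=\min\left\{1,\sqrt{\frac{D^2}N+\frac{D^3}{NS}}\right\}.
\end{equation}
(ii) If $NS^2\ge D^5$ or $S\ge D$, then
\begin{equation}
\Err(N,S)\asymp\min\left\{1,\frac D{\sqrt N}\left(1+\frac DS\right)\right\}.
\end{equation}
(iii) For $S=2$ and every $N$,
\begin{equation}
\Err(N,2)\asymp\min\left\{1,\left(\frac{D^3}N\right)^{1/4},\frac{D^2}{\sqrt N}\right\}.
\end{equation}
\end{thm}

Shots beyond $S=D$ change the error by at most a constant. Below that value, the error is a function of $NS$ in regime (i), up to the logarithm, and of $NS^2$ in regime (ii). Regime (i) includes $S\ll D$, where a generic training state cannot be reconstructed from its own copies. For instance, at $N=D^3$ and $S=\sqrt D$ the optimal error is $D^{-1/4}$, up to the logarithm. The two general tools give a constant and, even with $n=NS/2$, $D^{-1/8}$.

{\it Learning strategies}:--
The achievability part of Theorem~\ref{thm:main} comes from two bounds.

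\begin{thm}\label{thm:upper}
For all $D,S\ge2$ and $N\ge1$,
\begin{align}
\Err&\lesssim\frac D{\sqrt N}\left(1+\frac DS\right),\label{eq:U1}\\
\Err&\lesssim\frac D{\sqrt N}+\sqrt{\frac{D^3}{NS}}\ln S
+\left(\frac{D^3\min\{S,\ln D\}}{NS^2}\right)^{\frac14}.\label{eq:U2}
\end{align}
\end{thm}

Eq.~\eqref{eq:U1} is a direct application of Refs.~\cite{mlw,grewal}, see Appendix~\ref{app:reduction}. Eq.~\eqref{eq:U2} is our main technical contribution, and is proved in Appendices~\ref{app:stable}--\ref{app:chain}.

Like Ref.~\cite{copw}, the proof starts from the minimax theorem, the chain rule for mutual information and a recovery map \cite{fr}. We write the Helstrom observable as a sum of corrections $R$. The correction at scale $\eta$ is described by $\mathcal O(D^3/\eta^2)$ bits and has expectation $\mathcal O(\eta)$ on every product state. Extracting these bits from $NS$ copies disturbs a typical copy by about $\sqrt{D^3/(\eta^2NS)}$. If $R$ responded to this disturbance with strength $\eta$, every scale would cost $\sqrt{D^3/(NS)}$.

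The difficulty is that $R$ can be of order one on entangled states, and the measurement can entangle the copies. We deal with this by exchanging measured and unmeasured copies one at a time, and by proving a monogamy property: if many copies are in a mixture of tensor powers, then one further system cannot be appreciably entangled with a typical one of them. The response of $R$ is then $\mathcal O(\eta+\sqrt{\ln D/S})$.

{\it Unavoidable errors}:--
The converse part comes from three families of data distributions.

\begin{thm}\label{thm:lower}
For all $D,S\ge2$ and $N\ge1$,
\begin{align}
\Err(N,S)&\gtrsim\min\left\{1,\sqrt{\frac{D^2}N+\frac{D^3}{NS}}\right\},\label{eq:L1}\\
\Err(N,S)&\gtrsim\min\left\{1,\left(\frac{D^2}{NS^2}\right)^{1/6},\frac{D^2}{S\sqrt N}\right\},\label{eq:L2}\\
\Err(N,2)&\gtrsim\min\left\{1,\left(\frac{D^3}{N}\right)^{1/4},\frac{D^2}{\sqrt N}\right\}.\label{eq:L3}
\end{align}
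\end{thm}

Eq.~\eqref{eq:L1} uses random states with random labels, each of which must be seen in about $D$ copies overall (Appendix~\ref{app:random}). Eqs.~\eqref{eq:L2} and \eqref{eq:L3} hide the label in a coherence that is visible only on pairs of copies (Appendix~\ref{app:pairs}). An example contains about $S^2$ pairs, which explains the second exchange law.

\noindent{\it Proof of Theorem~\ref{thm:main}.}
For $S\ge D$, Eqs.~\eqref{eq:U1} and \eqref{eq:L1} match. For $S<D$ and $N\le D^3$ we have $(D^3/NS^2)^{1/4}\le(D^3/NS)^{1/2}$, so Eqs.~\eqref{eq:U2} and \eqref{eq:L1} give (i). For $NS^2\ge D^5$ the last entry in Eq.~\eqref{eq:L2} is the smallest, so Eqs.~\eqref{eq:U1}, \eqref{eq:L1} and \eqref{eq:L2} give (ii). Finally, (iii) follows from Eqs.~\eqref{eq:U1}, \eqref{eq:U2} and \eqref{eq:L3}.\hfill$\qed$

{\it Classifying entanglement}:--
In the task of Ref.~\cite{source}, $D=d^2$ and the two equally likely classes are the product and the maximally entangled states. A swap test on one subsystem has error $\frac14+\frac1{4d}$. By Theorem~\ref{thm:upper}, a learner that knows neither the bipartition nor the distribution within each class gets within any fixed $\epsilon$ of this value with $N$ of order $d^4+d^6/S$, up to logarithms. For $S=2$, $N=\mathcal O(d^6)$ examples suffice. For comparison, the analysis of the swap-test estimator in Ref.~\cite{source}, which uses many copies of the test state, asks for $NS^2$ of order $d^8$. Our lower bounds are worst-case statements and do not apply to this particular distribution.

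{\it Discussion}:--
For a small target error $\epsilon$, every distribution-free learner of two-copy classifiers needs $N\gtrsim D^2/\epsilon^2$ examples and $NS\gtrsim D^3/\epsilon^2$ copies. Up to logarithms, these two conditions are also sufficient as soon as $S\ge\min\{D,\epsilon^{-2}\}$. In that range data can replace shots at no cost in the total number of copies. Eqs.~\eqref{eq:L2} and \eqref{eq:L3} show that some condition on $S$ is needed.

We have not determined the error for $S\ge3$ and $D^3<N<D^5/S^2$. In this window Theorems~\ref{thm:upper} and \ref{thm:lower} give
\begin{equation*}
\left(\frac{D^3}{NS}\right)^{\frac12}+\left(\frac{D^2}{NS^2}\right)^{\frac16}
\lesssim\Err\lesssim\left(\frac{D^3}{NS^2}\right)^{\frac14}\ln D,
\end{equation*}
and the two sides differ by at most a factor $\mathcal O((D/S)^{1/8}\ln D)$. Our proof of Eq.~\eqref{eq:U2} is specific to classifiers on two copies. Moreover, the measurements are collective and are obtained from the minimax theorem, so they need not be efficient. They provide a benchmark for local and hybrid methods.

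\appendix

\section{Reduction to the training error}\label{app:reduction}

Fix the labels $y_1,\dots,y_N$, which the learner knows. For a tuple of training states $\theta=(\rho_1^\theta,\dots,\rho_N^\theta)$, define
\begin{equation*}
\Delta_\theta=\frac1N\sum_iy_i\,\rho_i^\theta\otimes\rho_i^\theta,\quad
\ell(A,\theta)=\|\Delta_\theta\|_1-\Tr[A\Delta_\theta].
\end{equation*}
For examples drawn from $P$,
\begin{equation*}
\E\|\Delta_\theta-\Delta_P\|_1\le D\,\E\|\Delta_\theta-\Delta_P\|_2\le D/\sqrt N .
\end{equation*}
Suppose that for each choice of labels there is a measurement with $\E\,\ell(\hat A,\theta)\le L$ for all $\theta$. Then
\begin{equation}
\Err\le L/2+D/\sqrt N.\label{eq:reduction}
\end{equation}

As in Refs.~\cite{hw,copw,grewal}, it suffices to reach loss $L$ on average over an arbitrary known prior. Indeed, restricting the outputs to a fine finite net changes the loss arbitrarily little. The measurements then form a compact convex set, and the average loss is continuous and affine in both the measurement and the prior. Sion's minimax theorem \cite{sion} exchanges the minimum over measurements with the supremum over finitely supported priors. By continuity in $\theta$, we may restrict to full-rank states.

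In Appendices~\ref{app:reduction}--\ref{app:chain} we therefore fix a finitely supported prior $p_\theta>0$ on tuples of full-rank states.

\smallskip\noindent{\it Proof of Eq.~\eqref{eq:U1}.}
Let $\tau_\theta$ be the state of all copies and $\sigma=\sum_\theta p_\theta\tau_\theta$. The pretty good measurement $\{\sigma^{-1/2}p_{\theta'}\tau_{\theta'}\sigma^{-1/2}\}$ returns a tuple $\theta'$ with marginal law $p$. For a real function $f$ and a Hermitian operator $T$ it satisfies \cite{mlw}
\begin{equation}
\E(f(\theta)-f(\theta'))^2\le2\,\E\Tr[\tau_\theta(T-f(\theta))^2].\label{eq:mlw}
\end{equation}
To see this, put $\sigma_f=\sum_\theta p_\theta f(\theta)\tau_\theta$. The left side equals $2\E f^2-2\|\sigma^{-1/4}\sigma_f\sigma^{-1/4}\|_2^2$, and
\begin{align*}
\|\sigma^{-\frac14}\sigma_f\sigma^{-\frac14}\|_2^2
&\ge2\Tr[\sigma_fT]-\|\sigma^{\frac14}T\sigma^{\frac14}\|_2^2\\
&\ge2\Tr[\sigma_fT]-\Tr[\sigma T^2].
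\end{align*}

Let $\{E_a\}$ be an orthonormal Hermitian operator basis on $\mathbb C^D$, so that $\sum_aE_a^2=D\openone$. Take two disjoint groups of $k=\lfloor S/2\rfloor$ copies of each example, and let $\bar E_a$ be the average of $E_a$ over a group. Then
\begin{equation*}
\sum_a\Tr[\rho^{\otimes k}\bar E_a^2]=\frac Dk+\frac{k-1}k\Tr\rho^2\le1+\frac Dk .
\end{equation*}
The operators $T_{ab}=N^{-1}\sum_iy_i(\bar E_a\otimes\bar E_b)_i$ have means $\Tr[(E_a\otimes E_b)\Delta_\theta]$, and their variances sum to at most $(1+D/k)^2/N$. By Eq.~\eqref{eq:mlw}, $\E\|\Delta_\theta-\Delta_{\theta'}\|_2^2\le2(1+D/k)^2/N$. The output $\sign\Delta_{\theta'}$ has loss at most $2\|\Delta_\theta-\Delta_{\theta'}\|_1\le2D\|\Delta_\theta-\Delta_{\theta'}\|_2$. Eq.~\eqref{eq:reduction} concludes the proof.\hfill$\qed$

\section{Stability under the removal of one copy}\label{app:stable}

Let $B$ be a set of training copies and $X$ one further copy. A superscript $+$ refers to $BX$ and a superscript $-$ to $B$. Operators on $B$ are extended by the identity on $X$. Let $O=o(\theta)$ be any function of $\theta$. For each of its values $o$, and for real $\nu$, define
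\begin{equation}
\begin{gathered}
\sigma_o^\pm=\sum_{\theta:\,o(\theta)=o}p_\theta\tau^\pm_\theta,\qquad \sigma^\pm=\sum_o\sigma_o^\pm,\\
K_o^\pm=(\sigma_o^\pm)^{\frac12+i\nu}(\sigma^\pm)^{-\frac12-i\nu}.
\end{gathered}
\label{eq:kraus}
\end{equation}
These are the Kraus operators of the rotated Petz map. They satisfy
\begin{equation}
\sum_oK_o^{\pm\dagger}K_o^\pm=\openone,\qquad K_o^\pm\sigma^\pm K_o^{\pm\dagger}=\sigma_o^\pm.\label{eq:petz}
\end{equation}
With $\ket{\tau_\theta^+}$ a purification of $\tau_\theta^+$, consider the unit vectors
\begin{equation}
\ket{\Phi^\pm}=\sum_{\theta,o}\sqrt{p_\theta}\,\ket\theta\ket o\otimes K_o^\pm\ket{\tau_\theta^+}.\label{eq:Phi}
\end{equation}
They record the true tuple, the outcome, and the copies after the measurement. In $\Phi^-$ the copy $X$ is left untouched.

The next lemma adapts the complex interpolation proofs of recovery inequalities \cite{junge,faulkner}. We need it as a statement about vectors, because the register $\theta$ has to be kept.

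\begin{lem}\label{lem:stable}
If $\nu$ has probability density $\beta(\nu)=\frac\pi2\cosh^{-2}(\pi\nu)$, then
\begin{equation}
\E_\nu\|\Phi^+-\Phi^-\|^2\le I(O{:}X|B),
\end{equation}
where the conditional mutual information, in nats, is evaluated on $\sum_o\ket o\!\bra o\otimes\sigma_o^+$.
\end{lem}

\noindent{\it Proof.}
Consider the entire function
\begin{equation*}
F(w)=\sum_o\Tr\left[(\sigma_o^+)^w(\sigma^+)^{1-w}(\sigma^-)^{w-1}(\sigma_o^-)^{1-w}\right].
\end{equation*}
Direct substitution gives
\begin{gather*}
F(1)=1,\qquad F'(1)=I(O{:}X|B),\\
F(\tfrac12+i\nu)=\sum_o\Tr[K_o^+\sigma^+K_o^{-\dagger}]=\langle\Phi^-|\Phi^+\rangle .
\end{gather*}
On the line $\re w=1$, each term is the trace of $\sigma_o^+$ times a unitary, so $|F|\le1$. Hence $1-\re F$ is harmonic and bounded on the strip $\frac12\le\re w\le1$, and non-negative on its boundary. Keeping only the left boundary in the Poisson formula for the strip, we get for $0<x<\frac12$
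\begin{equation*}
1-\re F(1-x)\ge\int d\nu\,\frac{\sin(2\pi x)\,[1-\re F(\frac12+i\nu)]}{\cosh(2\pi\nu)+\cos(2\pi x)}.
\end{equation*}
Divide by $x$ and let $x\to0$. The left side tends to $F'(1)$ and the kernel tends to $2\beta(\nu)$. The claim follows from Fatou's lemma and $\|\Phi^+-\Phi^-\|^2=2-2\re F(\frac12+i\nu)$.\hfill$\qed$

\section{A monogamy bound}\label{app:monogamy}

For a Hermitian operator $R$ on $\mathbb C^D\otimes\mathbb C^D$, define the norm
\begin{equation}
\|R\|_\otimes=\max_{\rho,\rho'}\left|\Tr[R(\rho\otimes\rho')]\right|,
\end{equation}
where the maximum is over states.

\begin{lem}\label{lem:monogamy}
Let $\|R\|\le2$ and $\|R\|_\otimes\le\eta$. Let $\omega$ be a state of $D$-dimensional systems $X,B_1,\dots,B_t$ whose marginal $\omega_B$ is a mixture of states $\rho^{\otimes t}$. Then $Z=t^{-1}\sum_lR_{XB_l}$ satisfies
\begin{equation}
\sqrt{\Tr[\omega Z^2]}\le e\left(\eta+8\sqrt{\lceil\ln D\rceil/t}\right).
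\end{equation}
\end{lem}

\noindent{\it Proof.}
Fix $\rho$ and a purification $\ket\rho$. Let $\Pi_l=\ket\rho\!\bra\rho$ act on $B_l$ and its purifying system, and let $Q_l=\openone-\Pi_l$. Let $\mathcal V_j$ be the spectral subspace $\sum_lQ_l\le j$.

The operator $\bar R=\Tr_2[R(\openone\otimes\rho)]$ on $X$ has norm at most $\min\{\eta,2\}$. So $R_l=R_{XB_l}-\bar R$ satisfies $\|R_l\|\le4$ and $\Pi_lR_l\Pi_l=0$, and
\begin{equation*}
Z=\bar R+\frac1t\sum_lR_lQ_l+\frac1t\sum_lQ_lR_l\Pi_l .
\end{equation*}
In particular, $Z$ maps $\mathcal V_j$ into $\mathcal V_{j+1}$.

Let $v\in\mathcal V_j$ be a unit vector. By Cauchy--Schwarz, $\sum_l\|Q_lv\|\le\sqrt{tj}$, so $\|\sum_lR_lQ_lv\|\le4\sqrt{tj}$. The vector $v'=\sum_lQ_lR_l\Pi_lv$ lies in $\mathcal V_{j+1}$, so
\begin{equation*}
\|v'\|^2\le4\sum_l\|Q_lv'\|\le4\sqrt{t(j+1)}\,\|v'\|.
\end{equation*}
Thus $\|Zv\|\le\eta+8\sqrt{(j+1)/t}$. Iterating from $\mathcal V_0$ and summing over a basis of $X$, we obtain for every integer $m\ge1$
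\begin{equation*}
\Tr[(\openone\otimes\rho^{\otimes t})Z^{2m}]\le D\left(\eta+8\sqrt{m/t}\right)^{2m}.
\end{equation*}

Averaging $\omega$ over the $D^2$ Weyl operators on $X$ gives $\openone\otimes\omega_B/D$. Hence $\omega\le D\,\openone\otimes\omega_B$, and
\begin{equation*}
\Tr[\omega Z^2]^{\frac12}\le\Tr[\omega Z^{2m}]^{\frac1{2m}}\le D^{\frac1m}\left(\eta+8\sqrt{m/t}\right).
\end{equation*}
Take $m=\lceil\ln D\rceil$.\hfill$\qed$

\section{Error analysis of the learner}\label{app:chain}

\subsection{The measurement}

Declare $t=\lceil S/2\rceil$ copies of each example to be mandatory and the other $k=\lfloor S/2\rfloor$ to be optional. Draw $q$ uniformly from $[0,1]$. Form a set $\mathcal T$ that contains all mandatory copies, and each optional copy independently with probability $q$. Draw $\nu$ from $\beta$.

Let $\tau_\theta$ be the state of the copies in $\mathcal T$ and $\sigma=\sum_\theta p_\theta\tau_\theta$. The learner measures
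\begin{equation}
M_{\theta'}=\sigma^{-\frac12+i\nu}\,p_{\theta'}\tau_{\theta'}\,\sigma^{-\frac12-i\nu}.\label{eq:povm}
\end{equation}
For any function $o$, the sum of $M_{\theta'}$ over $o(\theta')=o$ equals $K_o^\dagger K_o$, with $K_o$ as in Eq.~\eqref{eq:kraus}. We can therefore analyse this single measurement with a different instrument for each function of interest.

\begin{lem}\label{lem:scale}
Let $R(\theta)$ be a Hermitian operator that takes at most $e^H$ values, with $\|R(\theta)\|\le2$ and $\|R(\theta)\|_\otimes\le\eta$. Let $\kappa=\min\{1,\sqrt{\ln D/S}\}$. The outcome $\theta'$ of Eq.~\eqref{eq:povm} satisfies
\begin{equation}
\left|\E\Tr[(R(\theta)-R(\theta'))\Delta_\theta]\right|\lesssim(\eta+\kappa)\sqrt{\frac H{NS}} .
\end{equation}
\end{lem}

\noindent{\it Proof.}
Take $O=R(\theta)$. Let $f(\mathcal T)\in[0,H]$ be the mutual information between $O$ and the copies in $\mathcal T$. Differentiating the product measure gives
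\begin{equation*}
\frac d{dq}\E[f(\mathcal T)|q]=\sum_X\E\left[f(\mathcal T\cup X)-f(\mathcal T\setminus X)\,\middle|\,q\right],
\end{equation*}
where $X$ runs over the $Nk$ optional copies. Now choose $X$ uniformly and independently of $\mathcal T$, and set $B=\mathcal T\setminus X$. Integrating over $q$ gives $\E\,I(O{:}X|B)\le H/(Nk)$. By Lemma~\ref{lem:stable}, $\delta=\|\Phi^+-\Phi^-\|$ satisfies
\begin{equation}
\E\,\delta\le\sqrt{H/(Nk)}.\label{eq:delta}
\end{equation}

Fix $\mathcal T$, $\nu$ and $X$. Let $i$ be the example to which $X$ belongs, and let $B_1,\dots,B_t$ be its mandatory copies. We define four observables, controlled by the register $\theta$ and by the value $R$ in the outcome register of Eq.~\eqref{eq:Phi}. With $R^\theta=\Tr_1[R(\rho_i^\theta\otimes\openone)]$, they are
\begin{align*}
Z_1&=\frac1t\sum_lR_{XB_l},& Z_2&=\frac1t\sum_lR^\theta_{B_l},\\
Z_3&=R^\theta_X,& Z_4&=\Tr[R(\rho_i^\theta\otimes\rho_i^\theta)].
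\end{align*}
Write $\langle Z\rangle_\pm=\bra{\Phi^\pm}Z\ket{\Phi^\pm}$. We have the following identities.
\begin{enumerate}
\item By Eq.~\eqref{eq:petz}, $\langle Z_1\rangle_+=\E\Tr[R(\theta)(\rho_i^\theta\otimes\rho_i^\theta)]$.
\item In $\Phi^-$, given $\theta$, the copy $X$ is in the state $\rho_i^\theta$ and is uncorrelated with $B$ and with the outcome. Hence $\langle Z_1\rangle_-=\langle Z_2\rangle_-$ and $\langle Z_3\rangle_-=\langle Z_4\rangle_-$.
\item Both $K_o^+$ and $\tau_\theta^+$ commute with permutations of the copies of example $i$. Hence $\langle Z_2\rangle_+=\langle Z_3\rangle_+$.
\item The value $\E\Tr[R(\theta')(\rho_i^\theta\otimes\rho_i^\theta)]$ obtained by the learner is $\langle Z_4\rangle_+$ if $X\in\mathcal T$, and $\langle Z_4\rangle_-$ otherwise.
\end{enumerate}
The quantities in items 1 and 4 therefore differ by at most
\begin{equation*}
\sum_{a=1}^4\left|\langle Z_a\rangle_+-\langle Z_a\rangle_-\right|
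\le\delta\sum_{a=1}^4\left(\|Z_a\Phi^+\|+\|Z_a\Phi^-\|\right).
\end{equation*}

The operators $Z_2,Z_3,Z_4$ have norm at most $\eta$. For $Z_1$, the unnormalized state of $BX$ with outcome $o$ is $K_o^\pm\sigma^+K_o^{\pm\dagger}$. For both signs, Eq.~\eqref{eq:petz} shows that its marginal on $B$ is $\sigma_o^-$. Its marginal on $B_1\cdots B_t$ is thus a mixture of tensor powers. Lemma~\ref{lem:monogamy}, applied to each outcome, together with $\|Z_1\|\le2$, gives $\|Z_1\Phi^\pm\|\lesssim\eta+\kappa$.

The difference is therefore $\lesssim\delta(\eta+\kappa)$. Multiply by $y_i$ and average, noting that $i$ is uniform and independent of $(\mathcal T,\nu)$. Eq.~\eqref{eq:delta} gives the claim.\hfill$\qed$

\subsection{Summing over scales}

The next estimate reflects the small mean width of the set of separable states \cite{aubrun}.

\begin{lem}\label{lem:net}
For every $\eta>0$, the set of two-copy classifiers contains an $\eta$-net in the norm $\|\cdot\|_\otimes$ whose cardinality has logarithm $\lesssim D^3/\eta^2$.
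\end{lem}

\noindent{\it Proof.}
Let $G$ be a standard Gaussian vector in a Euclidean space and $|\cdot|$ any norm. The dual Sudakov inequality \cite[Sec.~3.3]{lt} states that the Euclidean ball of radius $\varrho$ is covered by at most $\exp[C(\varrho\,\E|G|/\eta)^2]$ balls of $|\cdot|$-radius $\eta$, with $C$ universal.

We apply it to Hermitian operators with the Hilbert--Schmidt product, where all classifiers lie in the ball of radius $\varrho=D$. Take a $1/16$-net of the unit sphere of $\mathbb C^D$ with at most $33^{2D}$ points. Every pure state is within $1/8$ of a net state in trace norm. So $\frac34\|G\|_\otimes$ is at most the maximum of $|\Tr[G(\rho\otimes\rho')]|$ over pairs of net states. Each of these traces is a standard normal variable, whence $\E\|G\|_\otimes\lesssim\sqrt D$. Cover at radius $\eta/2$, and pick one classifier from each ball that contains one.\hfill$\qed$

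\smallskip\noindent{\it Proof of Eq.~\eqref{eq:U2}.}
We use the classical chaining method \cite{lt}. Let $\epsilon_0=\sqrt{D^3/(NS)}$. If $\epsilon_0\kappa\ge1$ there is nothing to prove. Otherwise choose $J\ge1$ with $2^{-J}\le\sqrt{\epsilon_0\kappa}<2^{1-J}$.

Let $A_0=0$, and let $A_j(\theta)$ be a nearest point to $\sign\Delta_\theta$ in the $2^{-j}$-net of Lemma~\ref{lem:net}. The learner outputs $A_J(\theta')$. Since $|\Tr[R\Delta_\theta]|\le\|R\|_\otimes$ for all $R$, we have $\ell(A_J(\theta),\theta)\le2^{-J}$.

The differences $R_j=A_j-A_{j-1}$ satisfy the hypotheses of Lemma~\ref{lem:scale} with $\eta=3\cdot2^{-j}$ and $H\lesssim4^jD^3$. Summing over $j$,
\begin{equation*}
\E\,\ell(A_J(\theta'),\theta)\lesssim2^{-J}+\epsilon_0\sum_{j=1}^J(1+2^j\kappa).
\end{equation*}
There are $\mathcal O(\ln S)$ indices with $2^j\kappa\le1$. The other terms sum to $\mathcal O(2^J\kappa)$. The loss is thus $\lesssim\epsilon_0\ln S+\sqrt{\epsilon_0\kappa}$, and Eq.~\eqref{eq:reduction} concludes the proof.\hfill$\qed$

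\section{Random states with random labels}\label{app:random}

All lower bounds are obtained by drawing $P$ at random. To bound the optimal performance we use H\"older's inequality for a random matrix $Y$,
\begin{equation}
\E\|Y\|_1\ge(\E\|Y\|_2^2)^{3/2}\,(\E\|Y\|_4^4)^{-1/2}.\label{eq:holder}
\end{equation}

\noindent{\it Proof of Eq.~\eqref{eq:L1}.}
Let $D_m=\binom{D+m-1}m$. For a Haar-random pure state $\psi$, $\E\psi^{\otimes m}$ is maximally mixed on the symmetric subspace, which has dimension $D_m$.

Draw $M\ge D_2$ Haar-random states $\psi_j$ and uniform labels $y_j$, all independent, and let $P$ be uniform on these $M$ pairs. The matrix $Y=M\Delta_P=\sum_jy_j\psi_j^{\otimes2}$ satisfies
\begin{equation*}
\E\|Y\|_2^2=M,\qquad \E\|Y\|_4^4\le M+\frac{3M^2}{D_2}\le\frac{4M^2}{D_2}.
\end{equation*}
By Eq.~\eqref{eq:holder}, $\E\|\Delta_P\|_1\ge\frac12\sqrt{D_2/M}$.

Reveal the index $j$ of each training example. The learner then holds $m_j$ copies of $\psi_j$, with $\sum_jm_j=NS$. Indices with $m_j=0$ do not contribute to $\E\Tr[\hat A\Delta_P]$, because their labels are independent of $\hat A$. For fixed counts and labels, the remaining contribution is at most
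\begin{equation*}
\frac1M\Big\|\sum_{j:\,m_j>0}y_j\tau_j\Big\|_1,\qquad
\tau_j=\E\Big[\psi_j^{\otimes2}\otimes\bigotimes_l\psi_l^{\otimes m_l}\Big].
\end{equation*}
Indeed, training followed by testing defines one observable of norm at most one on the test and training copies.

All the $\tau_j$ are supported in a space of dimension $D_2\prod_lD_{m_l}$, and $\Tr\tau_j^2=(D_{m_j+2}\prod_{l\ne j}D_{m_l})^{-1}$. Bounding the trace norm by the Hilbert--Schmidt norm and averaging over the labels gives
\begin{equation*}
\E\Tr[\hat A\Delta_P]\le\frac1M\Big(D_2\,\E\!\!\sum_{j:\,m_j>0}\frac{D_{m_j}}{D_{m_j+2}}\Big)^{1/2}.
\end{equation*}
A nonzero count satisfies $m\ge S$, and then $D_m/D_{m+2}\le(m+1)/(m+D)\le2m/(S+D)$. The sum is therefore at most $2NS/(S+D)$.

With $M=\max\{D_2,\lceil32NS/(S+D)\rceil\}$ we obtain $\E\Tr[\hat A\Delta_P]\le\frac14\sqrt{D_2/M}$. Hence $\Err\ge\frac18\sqrt{D_2/M}$, which is Eq.~\eqref{eq:L1}.\hfill$\qed$

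\section{Labels hidden in pair coherences}\label{app:pairs}

For $D\le3$, Eqs.~\eqref{eq:L2} and \eqref{eq:L3} follow from Eq.~\eqref{eq:L1}. So let $n=\lfloor D/4\rfloor\ge1$, and fix orthogonal $n$-dimensional subspaces $\mathcal H_1,\dots,\mathcal H_4$ of $\mathbb C^D$. Let $\{e_a\}$ and $\{f_b\}$ be orthonormal bases of $\mathcal H_1$ and $\mathcal H_2$.

To generate an example, draw a cell $(a,b)\in\{1,\dots,n\}^2$, a label $y$ and a phase $\phi$, uniformly and independently. Then draw $(g,h)\in\mathcal H_3\times\mathcal H_4$ from a law $P_{ab}$ that is invariant under $(g,h)\mapsto(e^{is}g,e^{-is}h)$ for all real $s$. The state is $v/\|v\|$, where
\begin{equation}
v=e^{i\phi}e_a+e^{-i\phi}f_b+g+yh .
\end{equation}
Set $\vartheta_{ab}=\E_{P_{ab}}[\|v\|^{-4}g\otimes h]$.

\begin{lem}\label{lem:cells}
Draw the laws $P_{ab}$ independently from a common prior such that $\E\,\vartheta_{ab}\vartheta_{ab}^\dagger=\gamma^2\openone/n^2$ on $\mathcal H_3\otimes\mathcal H_4$ and $\E\|\vartheta_{ab}\|^4\le3\gamma^4$. Suppose that every measurement of the training set that outputs vectors $x_{ab}$ of norm at most one satisfies
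\begin{equation}
\frac1{n^2}\sum_{a,b}\E\re\langle x_{ab},\vartheta_{ab}\rangle\le\frac\gamma4 .\label{eq:corr}
\end{equation}
Then $\Err\ge\gamma/2$.
\end{lem}

\noindent{\it Proof.}
Expand $y\ket v\!\bra v^{\otimes2}$. Call the charge of $g$ the number of its occurrences in the ket minus the number in the bra, and likewise for $h$. The average over $y$ keeps the terms in which $h$ has odd charge. The invariance of $P_{ab}$ forces the two charges to be equal. So $g$ and $h$ fill either the ket or the bra, and the average over $\phi$ forces $e_a$ and $f_b$ to fill the other side. Therefore
\begin{equation*}
\Delta_P=\frac2{n^2}\sum_{a,b}W\ket{\vartheta_{ab}}\!\bra{e_a\otimes f_b}W+{\rm h.c.},
\end{equation*}
where $W=(\openone+{\rm SWAP})/\sqrt2$. This operator is isometric on $\mathcal H_1\otimes\mathcal H_2$ and on $\mathcal H_3\otimes\mathcal H_4$, with orthogonal ranges.

It follows that $\|\Delta_P\|_1=4\|Y\|_1/n^2$, where $Y$ is the matrix with columns $\vartheta_{ab}$. We have $\E\|Y\|_2^2=n^2\gamma^2$ and $\E\|Y\|_4^4\le4n^2\gamma^4$, so Eq.~\eqref{eq:holder} gives $\E\|\Delta_P\|_1\ge2\gamma$.

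Let $x_{ab}$ be the projection of $W\hat AW(e_a\otimes f_b)$ onto $\mathcal H_3\otimes\mathcal H_4$. Then $\|x_{ab}\|\le1$ and $\Tr[\hat A\Delta_P]=4n^{-2}\sum_{a,b}\re\langle x_{ab},\vartheta_{ab}\rangle$, whose mean is at most $\gamma$.\hfill$\qed$

\subsection{Any number of shots: proof of Eq.~\eqref{eq:L2}}

{\it The prior.}
Fix an integer $1\le r\le n$ and $0<\lambda\le\frac12$. Let $\xi,\xi'$ be independent circular complex Gaussian vectors in $\mathbb C^r$ with covariance $\openone/r$, and let $\zeta=\lambda\bar\xi+\sqrt{1-\lambda^2}\,\xi'$. For each cell draw independent Haar-random isometries $V:\mathbb C^r\to\mathcal H_3$ and $V':\mathbb C^r\to\mathcal H_4$, and a Haar-random $r\times r$ unitary $U$. Put
\begin{equation*}
g=VU\xi,\quad h=V'\zeta,\quad u=\|v\|^2=2+\|\xi\|^2+\|\zeta\|^2 .
\end{equation*}
Let $w(u)$ be the probability that a Poisson variable of mean $Su$ is at least $S$. Since $u\ge2$, Chebyshev's inequality gives $w\ge\frac12$. Define $P_{ab}$ as the law of $(g,h)$ reweighted by $w(u)/\E w$.

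The law of $(\xi,\zeta)$ is invariant under $(\xi,\zeta)\mapsto(U_0\xi,\bar U_0\zeta)$ for every unitary $U_0$, and under complex conjugation. Identifying tensors with matrices, this gives
\begin{equation*}
\vartheta_{ab}=\frac\gamma{\sqrt r}VUV'^T,\qquad \gamma=\frac{\E[w\,u^{-2}\chi]}{\sqrt r\,\E w},
\end{equation*}
where $\chi=\re(\xi^T\zeta)$. The moment conditions of Lemma~\ref{lem:cells} hold by unitary invariance.

The Gaussian density is a function of $u$ times $\exp[2r\lambda\chi/(1-\lambda^2)]$. Pairing $\zeta$ with $-\zeta$ shows that $\E[\chi|u]\ge0$. Moreover, $\E\chi=\lambda$ and $\E[u\chi]=2\lambda+2\lambda(1+1/r)\le6\lambda$. Jensen's inequality for the weight $\E[\chi|u]/\lambda$ gives $\E[u^{-2}\chi]\ge\lambda/36$. Hence
\begin{equation}
\gamma\ge\lambda/(72\sqrt r).\label{eq:gamma}
\end{equation}

{\it A more informative experiment.}
Give the learner all the isometries $V,V'$, and $2N$ draws from the unweighted law. Each draw consists of $(a,b,y,\phi)$ and of the bosonic coherent state with amplitude $\sqrt S\,v$. Measuring its total photon number leaves a Poisson number of copies of $v/\|v\|$, with mean $Su$. Accept the draw if this number is at least $S$.

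The accepted draws are independent examples from $P$. At least $N$ are accepted with a probability that is at least $\frac12$ and does not depend on $U,V,V'$. If fewer are accepted, output $x_{ab}=0$. It is therefore enough to prove Eq.~\eqref{eq:corr} in the new experiment, with $\gamma/8$ in place of $\gamma/4$.

Fix a cell and condition on the number $m$ of its draws, where $\E m=2N/n^2$. The other cells carry no information about its unitary $U$. The relevant data are $m$ coherent states $\ket{z,z'}$ with $z=\sqrt SU\xi$ and $z'=\sqrt S\zeta$. The only second moment of $(z,z')$ that depends on $U$ is $K=\E[zz'^T]=(\lambda S/r)U$, together with its conjugate.

Let a dot denote the derivative along a curve of unitaries. Gaussian integration by parts gives, for a smooth function $f(z,z')$ with bounded derivatives,
\begin{equation*}
(\E f)^{\displaystyle\cdot}=\sum_{j,l}\left(\dot K_{jl}\,\E\,\partial_{z_j}\partial_{z'_l}f+\dot{\bar K}_{jl}\,\E\,\partial_{\bar z_j}\partial_{\bar z'_l}f\right).
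\end{equation*}
For one mode with creation operator $c^\dagger$, we have $\partial_z\ket z\!\bra z=(c^\dagger-\bar z)\ket z\!\bra z$. The vector $(c^\dagger-\bar z)\ket z$ is a displaced one-photon state, so it is normalized and orthogonal to $\ket z$. The derivative of the state of the $m$ draws is thus $\E[\ket{\Psi'}\!\bra\Psi+{\rm h.c.}]$, where $\Psi$ is the product of the coherent states and $\|\Psi'\|^2=m\|\dot K\|_2^2$. By Cauchy--Schwarz, every bounded real function $\varphi$ of a measurement outcome obeys
\begin{equation}
\left|(\E\varphi)^{\displaystyle\cdot}\right|\le2\sqrt m\,\|\dot K\|_2\sqrt{\E\varphi^2}.\label{eq:CR}
\end{equation}

{\it Averaging over $U$.}
We argue as in the van Trees inequality. Let $x=V^\dagger x_{ab}\bar V'$, so that $\|x\|_2\le1$, and let $\mu(U)=\E[x|U]$. Take an orthonormal basis $\{L_j\}$ of the $r^2$-dimensional real space of anti-Hermitian matrices. It satisfies $\sum_jL_j^2=-r\openone$. Let $\partial_j$ be the derivative along $s\mapsto e^{sL_j}U$. Integration by parts in the Haar measure gives
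\begin{equation*}
\E\re\langle\mu,U\rangle=\frac1r\sum_j\E\re\langle\partial_j\mu,L_jU\rangle .
\end{equation*}
At each $U$, apply Eq.~\eqref{eq:CR} to the fixed function $\varphi_j(x)=\re\langle x,L_jU\rangle$. Here $\|\dot K\|_2=\lambda S/r$ and $\sum_j\varphi_j^2\le1$. Cauchy--Schwarz over the $r^2$ indices gives $\E\re\langle x,U\rangle\le2\sqrt m\,\lambda S/r$. Averaging over $m$,
\begin{equation*}
\E\re\langle x_{ab},\vartheta_{ab}\rangle\le\gamma\,\frac{2\lambda S\sqrt{2N}}{n\,r^{3/2}} .
\end{equation*}
This is at most $\gamma/8$ for $\lambda=\min\{\frac12,r^{3/2}\epsilon_1/24\}$, where $\epsilon_1=n/(S\sqrt N)$.

By Lemma~\ref{lem:cells} and Eq.~\eqref{eq:gamma}, $\Err\gtrsim\min\{r^{-1/2},r\epsilon_1\}$. The choice $r=\min\{n,\lceil\epsilon_1^{-2/3}\rceil\}$ gives $\Err\gtrsim\min\{1,\epsilon_1^{1/3},n\epsilon_1\}$, which is Eq.~\eqref{eq:L2}.\hfill$\qed$

\subsection{Two shots: proof of Eq.~\eqref{eq:L3}}

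Let $S=2$ and $1\le r\le n$. For each cell draw independent uniform unit vectors $g_l\in\mathcal H_3$ and $h_l\in\mathcal H_4$, for $l=1,\dots,r$. Let $P_{ab}$ be the law of $(e^{is}g_l,e^{-is}h_l)$ with $l$ and $s$ uniform. Then $\|v\|=2$ and
\begin{equation*}
\vartheta_{ab}=\frac\gamma{\sqrt r}\Gamma_{ab},\quad \Gamma_{ab}=\sum_lg_lh_l^T,\quad \gamma=\frac1{16\sqrt r}.
\end{equation*}
The $r$ summands are independent, symmetric and isotropic unit vectors, so the moment conditions of Lemma~\ref{lem:cells} hold.

Let $\omega$ be the state of one labelled two-copy example, and $\bar\omega$ its mean over the prior. Since $\omega$ is an average of $n^2r$ independent states, $\E\|\omega-\bar\omega\|_2^2\le1/(n^2r)$.

The random phases make $\bar\omega$ block diagonal, with one block for each label and each unordered pair, possibly repeated, of the subspaces $\mathcal H_1,\dots,\mathcal H_4$. Each block has trace at least $1/32$ and is proportional to a projector of rank at most $n^2$. So the nonzero eigenvalues of $\bar\omega$ are at least $1/(32n^2)$, and its support contains that of $\omega$. The relative entropy of $\omega$ with respect to $\bar\omega$ is at most $\Tr[(\omega-\bar\omega)^2\bar\omega^{-1}]$, whose mean is at most $32/r$. By the Holevo bound and the independence of the cells, the informations $I_{ab}=I(\Gamma_{ab}{:}x_{ab})$ satisfy
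\begin{equation}
\sum_{a,b}I_{ab}\le32N/r.\label{eq:holevo}
\end{equation}

Fix $\Lambda>0$. Split the matrix $x_{ab}=x'+x''$, where $x'$ contains the singular values larger than $1/\Lambda$. Then $\|x'\|_1\le\Lambda$ and $\|x''\|\le1/\Lambda$.

An $n\times r$ matrix with independent uniform unit columns and $r\le n$ has expected operator norm $\mathcal O(1)$ \cite[Thm.~4.6.1]{vershynin}. Since $\Gamma_{ab}$ is a product of two independent such matrices, $\E\re\langle x',\Gamma_{ab}\rangle\le C_0\Lambda$ with $C_0$ universal.

For a fixed matrix $x''$, the variable $\re\langle x'',\Gamma_{ab}\rangle$ is centred and sub-Gaussian with variance proxy $\varsigma^2=r/(2n\Lambda^2)$. Indeed, given the $h_l$, it is a sum of $r$ independent linear functionals on the unit sphere of $\mathbb R^{2n}$, each of norm at most $1/\Lambda$. When $x''$ depends on the data, its mean is therefore at most $\sqrt{2\varsigma^2I_{ab}}$, by the Donsker--Varadhan inequality \cite{xu}.

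Choose $\Lambda=\sqrt r/(8C_0)$. By Eq.~\eqref{eq:holevo} and concavity,
\begin{equation*}
\frac1{n^2}\sum_{a,b}\E\re\langle x_{ab},\Gamma_{ab}\rangle\le\frac{\sqrt r}8+8C_0\sqrt{\frac{32N}{rn^3}} .
\end{equation*}
Eq.~\eqref{eq:corr} thus holds whenever $r^2\ge C_1N/n^3$, for a universal constant $C_1$.

If $N\le n^5/C_1$, take $r=\lceil\sqrt{C_1N/n^3}\rceil\le n$. Lemma~\ref{lem:cells} gives $\Err\ge1/(32\sqrt r)\gtrsim\min\{1,(D^3/N)^{1/4}\}$. If $N>n^5/C_1$, Eq.~\eqref{eq:L2} gives $\Err\gtrsim\min\{1,D^2/\sqrt N\}$.\hfill$\qed$

\end{document}
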